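# Undoing a Campaign in the Geometric Model of Opinion Polarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Hązła, Jin, Mossel and Ramnarayan, public interventions tend to split opinions on $d$ topics into two antipodal camps. We ask how many interventions of the same strength $\eta$ a moderator must insert into a campaign so that, at its end, every opinion is exactly where it started. If the campaign is fixed and known in advance, the worst-case answer is $\Theta(d(1+1/\eta))$, with absolute constants. In particular, the upper bound does not depend on the length of the campaign. We also consider iid uniform interventions of which the moderator sees only the next $L$. For fixed $\eta$, restoring the opinions infinitely often then costs $\Theta(d/(d+L))$ insertions per step, uniformly in $d$ and $L$. For $L=0$ we find the exact rate.

## 1 Introduction

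Hązła, Jin, Mossel and Ramnarayan [HJMR19] showed that polarization can be a side effect of advertising and political messaging. Their agents hold opinions on several topics and respond to public messages by biased assimilation. Random messages polarize these agents, and so do several natural strategies of self-interested influencers.

We ask what it costs to reverse this effect. Consider a *moderator* with the same means as any influencer. It cannot delete a message, address a subgroup, or speak more persuasively than others. It can only add public messages of its own.

If the moderator waits until a campaign is over, it may need a number of messages proportional to the length of the campaign. We show that good timing removes this dependence. Every campaign that is known in advance can be cancelled exactly, for all agents at once, by a number of messages linear in the number of topics.

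### 1.1 Model definition

Fix $d\ge2$ and $\eta>0$. Opinions and interventions are unit vectors in $\mathbb R^d$. An intervention $v$ replaces each opinion $u$ with $A_vu/\|A_vu\|$, where $A_v=I+\eta vv^{\top}$. We write
$$\kappa=\log(1+\eta),\qquad c=2\eta+\eta^2=e^{2\kappa}-1,$$
so that $\det A_v=e^\kappa$ and $\|A_vu\|^2=1+c\langle u,v\rangle^2$.

A *campaign* is a sequence of interventions $v^{(1)},\dots,v^{(T)}$. Its *matrix* is $A_{v^{(T)}}\cdots A_{v^{(1)}}$. A sequence is *neutral* if it returns every opinion to its starting point, or equivalently if its matrix is a positive multiple of $I$. To *undo* a campaign is to make it neutral by inserting interventions at any positions. The original interventions are all kept, in their original order.

We use two facts repeatedly.

- **(F1)** A neutral sequence of length $N$ has matrix $e^{\kappa N/d}I$, by comparing determinants.
- **(F2)** No $A_v$ shortens a vector. Hence the operator norm of a product of such matrices is at least that of any contiguous subproduct.

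### 1.2 Example

Let $d=2$ and let the campaign repeat $e_1$ an even number $T$ of times. Its matrix has norm $e^{\kappa T}$. By (F1) and (F2), a moderator who acts only afterwards needs at least $T$ interventions.

However, interventions do not commute, and a bounded number of them can act on opinions as a rotation $R$ by a right angle (Claim 3.1). Insert $R$ halfway through and $R^{-1}$ at the end. Up to a positive factor, the matrix becomes
$$R^{-1}A_{e_1}^{T/2}RA_{e_1}^{T/2}=A_{e_2}^{T/2}A_{e_1}^{T/2}=e^{\kappa T/2}I .$$
The second half of the campaign has cancelled the first.

A general campaign has no two matching halves. Moreover, a general rotation of $\mathbb R^d$ costs order $d$ interventions, so a linear budget pays for only a constant number of such rotations.

### 1.3 Outline of our results

In the **full-foresight scenario** (Section 3), the moderator knows the whole campaign. We show that $O(d(1+1/\eta))$ insertions always suffice. A sufficiently long repetition of one message requires that many, up to an absolute constant.

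In the **limited-foresight scenario** (Section 4), the interventions are iid uniform on the sphere, and the moderator sees $L$ of them ahead. For fixed $\eta$, the least rate of insertions that restores the opinions infinitely often is of order $d/(d+L)$. Thus seeing at most $d$ steps ahead saves at most a constant factor, and beyond that the cost is inversely proportional to $L$. For $L=0$ we compute the rate exactly.

### 1.4 Design choices

**Exact restoration.** We require every possible opinion to return to its starting point. We therefore need no particular measure of polarization, and the moderator needs no information about the agents. The opinions may be strongly polarized at intermediate times.

**Fixed campaigns.** The campaign does not react to the moderator. The moderator may insert several interventions in a row and chooses them with unlimited precision. We count interventions rather than computation, and we do not optimize constants.

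### 1.5 Other variants

We leave open the cost when forecasts are noisy or when the moderator's messages are restricted to a prescribed set. It would also be interesting to find the best constant in Theorem 3.1.

## 2 Related works

Almost sure polarization under iid uniform interventions is Theorem 3.1 of [HJMR19]. Gaitonde, Kleinberg and Tardos [GKT21] proved polarization for other update rules, and separated strong from weak polarization. Pairwise opinion exchange is treated in [ABH+24, ABH25]. Reducing polarization has been studied in different models, for example in [MMT18, KMS26]. We know of no earlier work on the cost of undoing a campaign in the geometric model.

Mathematically, the closest results concern perturbations of linear cocycles. Steering an expanded direction into one that is about to be contracted is an idea associated with Mañé and developed by Bochi and Viana [BV05]. Arnold and Cong [AC97] showed that $L^p$-small changes can make all Lyapunov exponents equal, and Arbieto and Bochi [AB03] showed that this property is generic. In the absence of a dominated splitting, small changes along a periodic orbit can equalize the exponents [BB12] and, under further hypotheses, produce a homothety [BDP03].

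These results concern asymptotic growth rates, or allow changes all along the orbit. We obtain an exactly scalar product from an arbitrary finite sequence, with a number of changes that is independent of its length and of optimal order in $d$.

The example above is a version of the spin echo [Hah50]. Writing rotations as products of positive definite matrices goes back to Ballantine [Bal68] (see also [AG25]), and Claim 3.1 is a variant with prescribed factors. Cutting a long object in a bounded number of places is familiar from necklace splitting [Alo87] and from Alese's theorem on closing planar curves [Ale22].

Our last step uses the solution of Horn's problem [Kly98, KT99] and its version for products of real matrices [AMW01]. The main new ingredient is Claim 3.3, which reduces any campaign to a constant number of blocks to which those theorems apply. In Section 4 we use the classical computation of volume growth for isotropic random matrices [New86].

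## 3 Full-foresight scenario: linearly many interventions undo any campaign

**Theorem 3.1.** *There is an absolute constant $C$ such that for all $d\ge2$ and $\eta>0$:*

1. *Every finite campaign can be undone with at most $Cd(1+1/\eta)$ insertions.*
2. *Undoing the campaign that repeats one intervention $T$ times takes at least $\min\{T/8,\ d(1+1/\eta)/9\}$ insertions.*

Applying the first part to consecutive blocks of growing length gives the following.

**Corollary 3.1.** *For every infinite campaign known in advance, insertions of density zero suffice to return all opinions to their initial values infinitely often.*

### 3.1 Notation and main ingredients

For an invertible matrix $G$ with singular values $\sigma_1\ge\dots\ge\sigma_d$, let $|G|=\max_a|\log\sigma_a|$. Multiplying $G$ by $H$ on either side changes each $\log\sigma_a$ by at most $|H|$. If $\det G>0$, define $\mu(G)\in\mathbb R^d$ by
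$$\mu_a(G)=\log\sigma_a-\tfrac1d\log\det G .$$
This vector has sum zero, is unchanged by positive scaling of $G$, and satisfies
$$\|\mu(GH^{\pm1})\|_\infty\le\|\mu(G)\|_\infty+\|\mu(H)\|_\infty. \tag{1}$$

Set
$$m=16\lceil2/\kappa\rceil,\qquad \beta=m\kappa/2 .$$
Then $\beta\ge\kappa$. Since $1/\kappa\le1+1/\eta$, we also have $m\le48(1+1/\eta)$.

The upper bound follows from three claims. The first lets the moderator rotate opinions.

**Claim 3.1.** *For every plane in $\mathbb R^d$ and every rotation of it, there are $m$ interventions whose matrix is $e^\beta$ times that rotation on the plane and the identity on its orthogonal complement. For every $O\in SO(d)$, there are $md/2$ interventions with matrix $e^\beta O$.*

In particular, for orthonormal $x,y$, the moderator can use $m$ interventions to apply the *turn*
$$\operatorname{Turn}(x,y)=I-xx^\top-yy^\top+e^\beta(yx^\top-xy^\top).$$

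The second claim says when rotations can make several blocks cancel.

**Claim 3.2.** *Let $B_1,\dots,B_N$ have positive determinants, with $N\ge2$, and suppose that*
$$\sum_j\|\mu(B_j)\|_1\ge8d\,\max_j\|\mu(B_j)\|_\infty .$$
*Then there are $O_1,\dots,O_N\in SO(d)$ such that $O_NB_N\cdots O_1B_1$ is a positive multiple of $I$.*

To use this with constant $N$, we need blocks whose distortion is spread over a constant fraction of all directions.

**Definition 3.1.** A sequence of interventions is *$\rho$-tame* if at most $d$ turns can be inserted into it so that every contiguous subproduct $G$ satisfies $\|\mu(G)\|_\infty\le5\rho$. Here a turn counts as one factor. The sequence is *$\rho$-rich* if this can be done so that, in addition, the whole product $B$ satisfies $\|\mu(B)\|_1\ge d\rho/252$.

Rich sequences are tame, and so are contiguous parts of tame sequences.

**Claim 3.3.** *If $\rho\ge100\beta$, then every finite campaign is $\rho$-tame or has a $\rho$-rich prefix.*

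*Claims 3.1–3.3 imply part 1 of Theorem 3.1.* Let $K=40\cdot504$. Call $\rho$ *sufficient* if the campaign is a concatenation of at most $K$ segments that are $\rho$-tame. All large $\rho$ are sufficient. If $\rho\ge100\beta$ is not sufficient, then repeated use of Claim 3.3 shows that the campaign begins with $K$ consecutive $\rho$-rich segments.

Let $\rho$ be the least sufficient number of the form $2^i\cdot100\beta$, with $i\ge0$ an integer.

*Case $i\ge1$.* The campaign begins with $K$ segments that are $\rho/2$-rich. Since $\rho$ is sufficient, the remainder splits into at most $K$ segments that are $\rho$-tame. Insert the corresponding turns into each segment.

*Case $i=0$.* Split the campaign into at most $K$ segments that are $\rho$-tame, and insert their turns. Then append $K$ new blocks, each applying every one of $e_1,\dots,e_{\lfloor d/2\rfloor}$ exactly $50m=\rho/\kappa$ times. For a new block, all entries of $\mu$ have absolute value in $[\rho/3,2\rho/3]$.

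In both cases we have at most $2K$ blocks $B_j$, with
$$\max_j\|\mu(B_j)\|_\infty\le5\rho,\qquad\sum_j\|\mu(B_j)\|_1\ge Kd\rho/504=40d\rho .$$
By Claims 3.1 and 3.2, one rotation after each block makes the sequence neutral. The turns cost at most $2Kdm$ interventions, the new blocks at most $25Kdm$, and the rotations at most $Kdm$. The total is at most $28Kdm$. ∎

We prove Claims 3.2 and 3.3 next, followed by the lower bound. Claim 3.1 is a calculation in the plane, given in Appendix A.

### 3.2 Proof of Claim 3.2

For $J\subseteq\{1,\dots,d\}$, let $\operatorname{inv}(J)$ be the number of pairs $a<b$ with $a\in J$ and $b\notin J$. We use the following known result.

**Theorem 3.2** ([Kly98, KT99, AMW01]). *Let $\mu^1,\dots,\mu^N\in\mathbb R^d$ be nonincreasing vectors, each with sum zero. Suppose that*
$$\sum_j\sum_{a\in J_j}\mu^j_a\le0$$
*whenever $0<k<d$ and $J_1,\dots,J_N$ are $k$-element sets with $\sum_j\operatorname{inv}(J_j)=k(d-k)$. Then there are real matrices $C_j$ with singular values $(e^{\mu^j_a})_a$ and $C_N\cdots C_1=I$.*

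The hypothesis includes all the Horn inequalities, since $\operatorname{inv}(J)$ is the codimension of the Schubert variety indexed by $J$. So there are Hermitian matrices with spectra $\mu^j$ and sum zero [BVW16, Corollary 6.3.3]. The passage to real products is [AMW01, Theorem 4.2].

Fix a nonincreasing $\mu$ with sum zero and a set $J$ of size $0<k<d$. Let $\delta$ be the average of $|\mu_a-\mu_b|$ over $J\times J^c$. By the triangle inequality, the averages over $J\times J$ and $J^c\times J^c$ are at most $2\delta$. Since $\mu$ has sum zero,
$$\frac{\|\mu\|_1}{d}\le\frac1{d^2}\sum_{a,b}|\mu_a-\mu_b|\le2\delta .$$
Using $x=2\max(x,0)-|x|$, we obtain
$$d\sum_{a\in J}\mu_a=\sum_{a\in J,\,b\notin J}(\mu_a-\mu_b)\le4\|\mu\|_\infty\operatorname{inv}(J)-\frac{k(d-k)}{2d}\|\mu\|_1 .$$
Apply this to each pair $(\mu(B_j),J_j)$ and sum over $j$. The assumption of Claim 3.2 then gives the hypothesis of Theorem 3.2. Let $C_j$ be the resulting matrices.

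It remains to arrange orientations. Choose orthogonal $F_j$ with $\det F_j=\det(C_j\cdots C_1)$ and $F_0=F_N=I$. Replacing $C_j$ by $F_jC_jF_{j-1}^{-1}$ makes every determinant equal to $1$. Singular value decompositions now give
$$C_j=(\det B_j)^{-1/d}\,Y_jB_jZ_j,\qquad Y_j,Z_j\in SO(d).$$
Take $O_j=Z_{j+1}Y_j$, where $Z_{N+1}=Z_1$. ∎

### 3.3 Proof of Claim 3.3

Write $X_t=e^{-\kappa/d}A_{v^{(t)}}$, so that $\det X_t=1$ and $|X_t|\le\kappa\le\rho/100$.

If $d\le20$, no turns are needed. Stop at the first $t$ with $|X_t\cdots X_1|>\rho$. By (1), this prefix is $\rho$-rich. If there is no such $t$, the campaign is $\rho$-tame.

From now on, let $d\ge21$ and $k=\lfloor d/21\rfloor\ge d/42$. We first run an auxiliary process in which any singular value that becomes too large or too small is reset to $1$. We then imitate each reset by a turn that moves the discarded distortion into a small subspace. Foresight lets us choose these subspaces so that the discarded distortions do not compound.

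**The auxiliary process.** Let $\mathcal N(P)$ be the span of the right singular vectors of $P$ whose singular values satisfy $|\log\sigma|\le\rho/5$. For a unit vector $x$, let $D(x,h)=I+(e^h-1)xx^\top$. Start with $P=I$, and for $t=1,2,\dots$ do the following.

1. Replace $P$ by $X_tP$.
2. If $\operatorname{codim}\mathcal N(P)\ge5k$, stop.
3. While $P$ has a singular value $e^h$ with $|h|>\rho$, perform a *reset*: take a corresponding unit right singular vector $x$ and replace $P$ by $PD(x,-h)$. Stop immediately if this was the $k$-th reset overall.

The process also ends if the campaign runs out. We work with the prefix that it has read. At all times $|P|\le1.01\rho$.

Let $j\le k$ be the total number of resets. Write $x_i,h_i$ for the data of the $i$-th reset, $P_i$ for the matrix just after it, and $Q_i=P_i^\top P_i$. A reset changes one singular value to $1$ and keeps the singular vectors. Therefore
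$$Q_ix_i=x_i,\qquad\rho<|h_i|\le1.01\rho,\qquad\operatorname{codim}\mathcal N(P_i)<5k. \tag{2}$$

**Choosing the turns.** For $i=1,\dots,j$ in order, we choose a nonzero $z_i\in\mathcal N(P_i)$ and set $E_i=\operatorname{span}\{z_i,Q_iz_i\}$. We require both $z_i$ and $Q_iz_i$ to lie in
$$\mathcal N(P_j)\cap\{x_1,\dots,x_j\}^\perp\cap E_1^\perp\cap\dots\cap E_{i-1}^\perp .$$
This subspace has codimension less than $5k+k+2k=8k$. Altogether we impose fewer than $5k+2\cdot8k\le d$ linear conditions on $z_i$, so a choice exists. Scale it so that $\|P_iz_i\|=1$.

The subspaces $E_i$ are orthogonal to one another and to all of $x_1,\dots,x_j$. The vectors $x_i$ need not be orthogonal to one another. Since $Q_i$ preserves $\mathcal N(P_i)$, we also have
$$E_i\subseteq\mathcal N(P_i)\cap\mathcal N(P_j). \tag{3}$$

By (2) and $x_i\perp z_i$, the vectors $P_ix_i$ and $P_iz_i$ are orthonormal. At the moment of the $i$-th reset, insert
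$$R_i=\operatorname{Turn}(P_ix_i,P_iz_i).$$
Put $G_i=P_i^{-1}R_iP_i\,D(x_i,h_i)$. At any moment when $i$ resets have occurred, the actual product of the $X_t$ and the turns so far is
$$P\,G_i\cdots G_1, \tag{4}$$
where $P$ is the current auxiliary matrix. Indeed, step 1 preserves this identity. Just before the $i$-th reset we have $P=P_iD(x_i,h_i)$, and $R_iP_iD(x_i,h_i)=P_iG_i$.

**The product stays bounded.** Let $\Pi_i$ be the orthogonal projection onto $E_i$, and set
$$H_i=(\Pi_iQ_i\Pi_i+I-\Pi_i)^{1/2},\qquad f_i=H_iz_i .$$
For $y\in E_i$ we have $\|H_iy\|=\|P_iy\|$. Hence $f_i$ is a unit vector in $E_i$, and $|H_i|\le\rho/5$ by (3).

Expanding the definition of a turn gives
$$P_i^{-1}R_iP_i=I+\big(-x_ix_i^\top-z_iz_i^\top+e^\beta(z_ix_i^\top-x_iz_i^\top)\big)Q_i. \tag{5}$$
The right side depends on $Q_i$ only through $Q_ix_i$ and $Q_iz_i$. These vectors equal $H_i^2x_i$ and $H_i^2z_i$, respectively. Consequently,
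$$P_i^{-1}R_iP_i=H_i^{-1}\operatorname{Turn}(x_i,f_i)H_i .$$

Let $S_i$ be the rotation that sends $x_i$ to $f_i$, sends $f_i$ to $-x_i$, and fixes $\{x_i,f_i\}^\perp$. Evaluating on $x_i$ and $f_i$ shows that
$$\operatorname{Turn}(x_i,f_i)D(x_i,h_i)=D(f_i,h_i+\beta)\,S_i\,D(f_i,\beta).$$
Since $H_i$ commutes with $D(x_i,h_i)$, we get
$$G_i=U_iS_iV_i,\qquad U_i=H_i^{-1}D(f_i,h_i+\beta),\qquad V_i=D(f_i,\beta)H_i .$$

Both $U_i$ and $V_i$ preserve $E_i$ and fix $E_i^\perp$ pointwise. For $i'\ne i$, the matrices $U_{i'},S_{i'},V_{i'}$ fix $E_i$ pointwise and preserve $E_i^\perp$, so they commute with $U_i$ and $V_i$. This gives the key factorization
$$G_i\cdots G_1=USV,\qquad U=U_i\cdots U_1,\quad S=S_i\cdots S_1,\quad V=V_i\cdots V_1. \tag{6}$$
Here $S$ is orthogonal. The factors of $U$ act on mutually orthogonal subspaces, as do the factors of $V$. Therefore, regardless of the number of factors,
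$$|U|\le1.22\rho,\qquad|V|\le0.21\rho .$$

By (4) and (6), every prefix product $G$ satisfies $|G|\le2.44\rho$. Its determinant is $e^{2i\beta}$ for some $i\le k$, so
$$0\le\tfrac1d\log\det G\le\rho/100. \tag{7}$$
Thus $\|\mu(G)\|_\infty\le2.5\rho$. By (1), every contiguous subproduct has $\|\mu\|_\infty\le5\rho$. If the process ran through the campaign without stopping, we have shown that the campaign is tame.

**A stopped prefix is rich.** Let $B$ be the final product (4). We show that at least $k$ of its singular values satisfy $|\log\sigma|\ge\rho/5$.

Suppose that the process stopped in step 2. Then $P$ has $p$ singular values above $e^{\rho/5}$ and $q$ below $e^{-\rho/5}$, where $p+q\ge5k$. By (5), each $G_i$ fixes $\{x_i,Q_iz_i\}^\perp$ pointwise. Hence $B$ and $P$ agree on a subspace of codimension at most $2k$. By the min–max principle, $B$ has at least $p-2k$ singular values above $e^{\rho/5}$ and at least $q-2k$ below $e^{-\rho/5}$. This is at least $k$ in total.

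Suppose instead that it stopped in step 3. Then $j=k$ and $B=P_jUSV$. The matrix $U$ preserves $E_1\oplus\dots\oplus E_k$, which lies in $\mathcal N(P_j)$ by (3). It follows that
$$\|P_jUy\|\ge e^{0.6\rho}\|y\|\quad\text{for }y\in\operatorname{span}\{f_i:h_i>0\},$$
$$\|P_jUy\|\le e^{-0.59\rho}\|y\|\quad\text{for }y\in\operatorname{span}\{f_i:h_i<0\}.$$
These two subspaces have total dimension $k$, and $|SV|\le0.21\rho$. So $B$ has at least $k$ singular values with $|\log\sigma|\ge0.38\rho$.

In both cases (7) gives $\|\mu(B)\|_1\ge k\rho/6\ge d\rho/252$. ∎

**Remark 3.1.** This proof uses only $\det X_t=1$, $|X_t|\le\rho/100$ and $0\le\beta\le\rho/100$. Take $\beta=0$, start the doubling in Section 3.1 at $100\max_t|X_t|$, and in the case $i=0$ insert only the turns. We obtain a statement about general matrices: into any finite product of matrices $X_t\in SL_d(\mathbb R)$ one can insert $O(d)$ plane rotations so that the result $G$ satisfies $|G|\le500K\max_t|X_t|$.

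### 3.4 Proof of the lower bound

Let the repeated intervention be $e_1$, with $T\ge1$, and suppose that $n\le T/8$ insertions undo the campaign. Put $h=\lceil1/(2\eta)\rceil$. Use every $h$-th inserted intervention as a separator. This leaves $p=\lfloor n/h\rfloor+1$ contiguous pieces, each with fewer than $1/(2\eta)$ insertions. Some piece contains at least $T/p$ original interventions.

Follow the vector $e_1$ through that piece. Any intervention moves a unit vector $u$ by an angle of at most $\eta$, because $A_vu$ has component at least $1$ along $u$ and at most $\eta$ orthogonal to it. Original interventions do not increase an acute angle with $e_1$. So the angle with $e_1$ never exceeds $1/2$.

We have $\cos^2(1/2)\ge3/4$, and concavity gives $\frac12\log(1+cs)\ge\kappa s$ on $[0,1]$. Each original intervention in the piece therefore adds at least $3\kappa/4$ to the logarithm of the vector's length. By (F1) and (F2),
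$$\frac{3\kappa T}{4p}\le\frac{\kappa(T+n)}d\le\frac{9\kappa T}{8d}.$$
Thus $p\ge2d/3$. As $p$ is an integer and $d\ge2$, this implies $p-1\ge d/3$. Finally,
$$n\ge h(p-1)\ge\frac d3\max\Big\{1,\frac1{2\eta}\Big\}\ge\frac d9\Big(1+\frac1\eta\Big).\qquad∎$$

## 4 Limited-foresight scenario: the cost of undoing random interventions

Let $v^{(1)},v^{(2)},\dots$ be iid uniform on the sphere. A moderator with *lookahead* $L\ge0$ inserts, after each $v^{(t)}$, a finite list of interventions that is a measurable function of $v^{(1)},\dots,v^{(t+L)}$. Let $M_t$ be the matrix of everything up to the end of that list, with $M_0=I$. Let $n_t$ be the number of insertions so far.

**Definition 4.1.** The *cost* $r(L)$ is the infimum of the numbers $r$ for which some moderator with lookahead $L$ almost surely achieves both of the following: $M_t$ is a positive multiple of $I$ for infinitely many $t$, and $\limsup_t n_t/t\le r$.

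**Theorem 4.1.** *Let $\lambda=\frac12\mathbb E\log(1+cv_1^2)$, where $v_1$ is the first coordinate of a uniform unit vector in $\mathbb R^d$.*

1. *Without lookahead, $r(0)=d\lambda/\kappa-1$.*
2. *There are $a_\eta,b_\eta>0$, depending only on $\eta$, such that for all integers $d\ge2$ and $L\ge0$,*
$$a_\eta\frac d{d+L}\le r(L)\le b_\eta\frac d{d+L}.$$

For example, let $\eta=1$. Then $r(0)=2\log_2(3/2)-1\approx0.17$ for $d=2$, and $r(0)\to3/(2\log2)-1\approx1.16$ as $d\to\infty$.

### 4.1 Proof of the exact rate

Let $L=0$. The direction of $M_{t-1}e_1$ is independent of $v^{(t)}$. By rotation invariance, the increments of $\log\|M_te_1\|$ caused by the random interventions are iid with mean $\lambda$. Insertions cause nonnegative increments. At times when $M_t$ is a positive multiple of $I$, (F1) and the law of large numbers give
$$\kappa(t+n_t)/d\ge\lambda t-o(t).$$
Hence $r(0)\ge d\lambda/\kappa-1$.

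Conversely, let the moderator wait through $T$ interventions, with matrix $B$ and singular values $\sigma_a$. It then applies the $a$-th left singular vector of $B$ exactly $\lfloor\log(\sigma_1/\sigma_a)/\kappa\rfloor$ times, for each $a$. This costs at most $d\log\|B\|/\kappa-T$ interventions and leaves a product with $\|\mu\|_\infty\le\kappa$.

Treat this product as a single block, and finish as in the case $i=0$ of Section 3.1. This appends at most $28Kdm$ further interventions and makes the sequence neutral. Here and below the choices can be made measurably, since they solve semialgebraic conditions.

Each $\log\|Be_a\|$ is a sum of $T$ bounded iid variables with mean $\lambda$, and $\|B\|\le\sqrt d\max_a\|Be_a\|$. Thus $\mathbb E\log\|B\|\le\lambda T+o(T)$. Repeating the strategy on consecutive blocks and letting $T\to\infty$ proves part 1. ∎

### 4.2 Proof of the bounds with lookahead

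**Upper bound.** Since $\lambda\le c/(2d)$, we have $r(L)\le r(0)\le c/(2\kappa)$. For $L\ge1$, the moderator can also apply Theorem 3.1 to each block of $L$ interventions. Any insertions at the very start of a block can be moved to its end, because cyclic shifts preserve neutrality. So $r(L)\le Cd(1+1/\eta)/L$. The two estimates give the upper bound in part 2.

**Lower bound.** Since $r(0)\ge r(1)$, we may assume $L\ge1$. We follow the volume of a subspace of dimension $k=\lfloor d/2\rfloor$. Random interventions expand this volume faster than a neutral sequence can, while one insertion changes only one dimension of the subspace.

Let $\Phi(G,W)$ be the logarithm of the factor by which $G$ multiplies volume in a subspace $W$. With $\Pi_W$ the orthogonal projection,
$$\Phi(G'G,W)=\Phi(G',GW)+\Phi(G,W),\qquad\Phi(A_v,W)=\tfrac12\log(1+c\|\Pi_Wv\|^2)\in[0,\kappa].$$
Suppose that $G$ is the matrix of a sequence of interventions, and that two $k$-dimensional subspaces $W,W'$ contain a common $(k-1)$-dimensional subspace $Z$. Then
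$$|\Phi(G,W)-\Phi(G,W')|\le\log\|G\|. \tag{8}$$
Indeed, volume is base times height, and $G$ multiplies heights by factors between $1$ and $\|G\|$. So both quantities lie between $\Phi(G,Z)$ and $\Phi(G,Z)+\log\|G\|$.

We need two estimates, proved in Appendix B.

**Claim 4.1.** *Let $B$ be the matrix of $L$ iid uniform interventions, let $W$ be a fixed subspace of dimension $k=\lfloor d/2\rfloor$, and put $\gamma=c^2/(32(1+c)^2)$. Then*
$$\mathbb E\,\Phi(B,W)\ge L(k\kappa/d+\gamma),\qquad\mathbb E\log\|B\|\le(1+4c)(1+L/d).$$

Fix a moderator as in Definition 4.1, and divide time into blocks of length $L$. Let $B_b$ be the matrix of the random interventions in block $b$ alone. Let $\nu_b=n_{bL}-n_{(b-1)L}$ be the number of insertions in that block. Fix $W$ of dimension $k$ and write $W_b=M_{bL}W$. For $b\ge2$, define
$$g_b=\Phi(M_{bL},W)-\Phi(M_{(b-1)L},W),\qquad\xi_b=\Phi(B_b,B_{b-1}W_{b-2}).$$
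Thus $g_b$ is the actual gain during block $b$. The variable $\xi_b$ is what that gain would be with the insertions of blocks $b-1$ and $b$ removed. We claim that
$$g_b\ge\xi_b-(\nu_{b-1}+\nu_b)\log\|B_b\|. \tag{9}$$

To see this, put those insertions back one at a time, in chronological order. An insertion $w$ replaces the current subspace $Z$ by $A_wZ$, and both contain $Z\cap w^\perp$. If $w$ is in block $b-1$, it changes the subspace entering block $b$ in at most one dimension, and (8) applies with $G=B_b$. If $w$ is in block $b$, its own gain is nonnegative, and (8) applies to the rest of the block. That part has no insertions yet, so its norm is at most $\|B_b\|$ by (F2). This proves (9).

Set
$$y=\frac{2\kappa}{\gamma}(1+4c)\Big(1+\frac Ld\Big),\qquad \xi'_b=\xi_b\,\mathbf 1\{\log\|B_b\|\le y\}.$$
Since $g_b\ge0$, inequality (9) implies $g_b\ge\xi'_b-(\nu_{b-1}+\nu_b)y$.

The lookahead is $L$, so $B_{b-1}W_{b-2}$ is determined by the random interventions in the first $b-1$ blocks. Also $0\le\xi_b\le\kappa L$, and $\Pr[\log\|B_b\|>y]\le\gamma/(2\kappa)$ by Claim 4.1 and Markov's inequality. Conditionally on those earlier random interventions, $\xi'_b$ therefore has mean at least $L(k\kappa/d+\gamma/2)$. The strong law for bounded martingale differences gives, almost surely,
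$$\Phi(M_t,W)\ge\sum_{b=2}^{\lfloor t/L\rfloor}g_b\ge\Big(\frac{k\kappa}d+\frac\gamma2\Big)t-2yn_t-o(t).$$

Whenever $M_t$ is a positive multiple of $I$, the left side equals $k\kappa(t+n_t)/d$. This happens infinitely often, so
$$r(L)\ge\frac{\gamma}{\kappa+4y}\ge a_\eta\frac d{d+L}.\qquad∎$$

## Appendix A: Proof of Claim 3.1

Interventions in a plane fix its orthogonal complement, so we first work in $\mathbb R^2$. Let $q=\lceil2/\kappa\rceil$ and $\tau=q\kappa/2\ge1$. Then $A_v^q=e^\tau Z_v$, where
$$Z_v=\cosh\tau\,I+\sinh\tau\,(2vv^\top-I).$$
The family $\{Z_v\}$ is closed under conjugation by rotations. It is also closed under inversion, since $Z_v^{-1}=Z_{v^\perp}$.

Take the polar decomposition $G=Z_vZ_w=RY$, with $R$ a rotation and $Y$ positive definite. Then $Z_v^{-1}Z_w^{-1}=(G^\top)^{-1}=RY^{-1}$, and hence
$$Z_vZ_w\cdot R^{-1}Z_v^{-1}Z_w^{-1}R=R^2 .$$
So $R^2$ is a product of four members of the family.

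The trace of $G$ is positive, and the angle $\psi\in(-\pi/2,\pi/2)$ of $R$ satisfies $\tan\psi=(G_{21}-G_{12})/\operatorname{tr}G$. Take $v=e_1$ and $w=(\cos\phi,\sin\phi)$. At $\phi=\pm\pi/4$ we get $\tan\psi=\mp\tanh^2\tau$, and $\tanh^21>\tan(\pi/8)$. By continuity, $R^2$ can have any angle in $[-\pi/4,\pi/4]$. Four repetitions give any rotation, using $16q=m$ interventions and producing the scalar factor $e^{16\tau}=e^\beta$.

Finally, every $O\in SO(d)$ is a product of rotations in $\lfloor d/2\rfloor$ mutually orthogonal planes. Apply the construction in each plane. If $d$ is odd, also apply a unit vector on the remaining axis $m/2$ times. The resulting matrix is $e^\beta O$. ∎

## Appendix B: Proof of Claim 4.1

The function $g(s)=\frac12\log(1+cs)-\kappa s$ vanishes at $0$ and $1$. On $[0,1]$ it satisfies $g''\le-c^2/(2(1+c)^2)$, so $g(s)\ge8\gamma s(1-s)$.

For uniform $v$, the variable $s=\|\Pi_Wv\|^2$ has distribution $\operatorname{Beta}(k/2,(d-k)/2)$. Hence
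$$\mathbb Es=\frac kd,\qquad\mathbb E\,s(1-s)=\frac{k(d-k)}{d(d+2)}\ge\frac18 .$$
Thus $\mathbb E\,\Phi(A_v,W)\ge k\kappa/d+\gamma$ for every $k$-dimensional $W$. Summing over the $L$ steps proves the first estimate.

For the second, note that
$$\mathbb Ev_1^{2j}=\frac{(2j-1)!!}{d(d+2)\cdots(d+2j-2)}.$$
The even moments of $\sqrt d\,v_1$ are therefore at most those of a standard Gaussian, which gives $\mathbb Ee^{dv_1^2/4}\le\sqrt2$. Put $p=d/(2c)$. For a fixed unit vector $x$, rotation invariance yields
$$\mathbb E\|Bx\|^p=\big(\mathbb E(1+cv_1^2)^{p/2}\big)^L\le2^{L/2}.$$
The sphere has a $1/2$-net with at most $5^d$ points, and $\|B\|$ is at most twice the maximum of $\|Bx\|$ over this net. So $\mathbb E\|B\|^p\le2^p5^d2^{L/2}$. By Jensen's inequality,
$$\mathbb E\log\|B\|\le\log2+2c\log5+\frac{cL\log2}{d}\le(1+4c)\Big(1+\frac Ld\Big).\qquad∎$$
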